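\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[A Short Proof for Kernel Conjugate Gradient]{A Short Proof of the
Convergence Rate of Kernel Conjugate Gradient for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence rate obtained by
Gupta, Sivananthan and Sriperumbudur for the early stopped kernel conjugate
gradient method in the functional linear model. A single orthogonality
relation shows that the stopped iterate lies close to gradient flow, and two
second moment computations control the flow. The argument needs neither a
second family of orthogonal polynomials nor concentration in operator norm.
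It treats all smoothness exponents at once and gives an explicit bound for
every sample size.
\end{abstract}
\maketitle

\section{Introduction}
\noindent
Functional linear regression (FLR), which goes back to Ramsay and Dalzell
\cite{RD}, relates a real response $Y$ to a random function $X\in L^2(S)$ by
\begin{equation*}
Y=\int_S X(v)\beta^*(v)\,dv+\epsilon .
\end{equation*}
Here $S\subset\mathbb{R}^d$ is compact, and the noise $\epsilon$ is centered,
has variance $\sigma^2<\infty$ and is independent of $X$. One wants to recover
the slope $\beta^*\in L^2(S)$ from $n$ independent copies $(X_i,Y_i)$ of
$(X,Y)$.

Yuan and Cai \cite{YC,CY} studied this problem by penalized least squares in a
reproducing kernel Hilbert space (RKHS). Gupta, Sivananthan and Sriperumbudur
\cite{GSS} instead run the conjugate gradient (CG) method without a penalty
and stop it once the residual falls to a given threshold. Their main result,
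\cite[Theorem 3.1]{GSS}, bounds the $L^2$ error by a multiple of
$n^{-\alpha/(1+s+2\alpha)}$, where $\alpha$ measures the smoothness of
$\beta^*$ and $s$ the decay of the relevant eigenvalues.

Their proof follows the scheme of Nemirovskii \cite{Nem} and Hanke
\cite{Hanke}, which Blanchard and Kr\"amer \cite{BK} adapted to kernel
regression. The same scheme underlies \cite{LC,BCT,Kin}. Its main task is to
bound $|p_m'(0)|$ at the stopping index $m$, where $p_m$ is the residual
polynomial. The stopping rule bounds the residual from below only at step
$m-1$. So one first estimates $|p_{m-1}'(0)|$, and then estimates the last
increment by means of a second family of orthogonal polynomials. Hucker and
Rei\ss{} \cite{HR} avoid the second family by interpolating between
iterates, which changes the estimator. They also compare the error of CG with
that of gradient flow, an idea developed further in \cite{HRS}.

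In this paper, we prove the theorem of \cite{GSS} for the original estimator
and stopping rule by a shorter route. The key observation is that the residual
at step $m-1$ can be bounded directly in terms of $|p_m'(0)|$: delete the
smallest root of $p_m$ and use the remaining polynomial as a competitor at
step $m-1$. No increment is then left to estimate. This gives a deterministic
bound on the distance between the stopped iterate and gradient flow, so
probability is needed only for a linear method at one deterministic time.

The rest of the paper has three parts. Section~\ref{prelim} describes the
estimator and proves the comparison with gradient flow. Section~\ref{main}
contains the assumptions, the theorem and its proof. Section~\ref{supp}
supplies the two moment bounds used in that proof. No result from the papers
cited above is used without proof.

\section{Preliminaries and Notations}\label{prelim}
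\noindent
Norms and inner products without a subscript are those of $L^2(S)$. Let
$\mathcal H$ be the RKHS of a continuous kernel on $S$, let
$J:\mathcal H\to L^2(S)$ be the inclusion, and put
\begin{equation*}
T=JJ^*,\qquad C=\E[X\otimes X],\qquad
\hat C_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad
\hat R=\frac1n\sum_{i=1}^nY_iX_i .
\end{equation*}
Write $\mathcal P_m$ for the real polynomials of degree at most $m$, and
$\mathcal P_m^0$ for those among them with value $1$ at the origin. The CG
iterates of \cite{GSS} are $\hat\beta_m=q_m(J^*\hat C_nJ)J^*\hat R$, where
$q_0=0$ and, for $m\ge1$, the polynomial $q_m\in\mathcal P_{m-1}$ is chosen to
minimize the residual $\|J^*\hat R-J^*\hat C_nJ\hat\beta_m\|_{\mathcal H}$.
The residual polynomial is $p_m(x)=1-xq_m(x)$. Given a threshold $\Omega>0$,
the method stops at
\begin{equation}\label{stop}
m^*=\min\big\{m\ge0:\ \|J^*\hat R-J^*\hat C_nJ\hat\beta_m\|_{\mathcal H}
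\le\Omega\big\}.
\end{equation}

As in \cite{GSS}, we move the problem to $L^2(S)$. With $Z=T^{1/2}X$ and
$Z_i=T^{1/2}X_i$, set $\Lambda=T^{1/2}CT^{1/2}=\E[Z\otimes Z]$ and
\begin{equation*}
A=T^{1/2}\hat C_nT^{1/2}=\frac1n\sum_{i=1}^nZ_i\otimes Z_i,\qquad
b=T^{1/2}\hat R=\frac1n\sum_{i=1}^nY_iZ_i .
\end{equation*}
Every polynomial $\phi$ satisfies
$\phi(J^*\hat C_nJ)J^*=J^*\phi(\hat C_nT)$ and
$T^{1/2}\phi(\hat C_nT)=\phi(A)T^{1/2}$, as one checks on monomials. Since
$JJ^*=T$ and $\|J^*h\|_{\mathcal H}=\|T^{1/2}h\|$, it follows that
\begin{equation}\label{transfer}
J\hat\beta_m=T^{1/2}q_m(A)b,\qquad
\|\phi(J^*\hat C_nJ)J^*\hat R\|_{\mathcal H}=\|\phi(A)b\| .
\end{equation}

The operator $A$ is positive semidefinite, and its range
$\operatorname{span}\{Z_1,\dots,Z_n\}$ contains $b$. Expanding $b$ in
eigenvectors of $A$ therefore gives a finite measure $\mu$, carried by at most
$n$ points of $(0,\infty)$, such that $\|\phi(A)b\|^2=\int\phi^2\,d\mu$ for
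every real function $\phi$. Thus $p_m$ minimizes $\int p^2\,d\mu$ over
$p\in\mathcal P_m^0$, and $m^*$ is the first $m$ for which the minimum is at
most $\Omega^2$. The minimum is zero for $m=n$, so $m^*\le n$. The first order
condition for the minimum reads
\begin{equation}\label{orth}
\int x\,p_m(x)w(x)\,d\mu(x)=0\qquad\text{for all }w\in\mathcal P_{m-1},
\end{equation}
and it extends by linearity to $w$ with complex coefficients.

Gradient flow for the same problem, started at zero, is at $G_t(A)b$ at time
$t$, where
\begin{equation*}
G_t(x)=\int_0^te^{-ux}\,du .
\end{equation*}
Its residual is $e^{-tA}b$. For $x\ge0$ we have
\begin{equation}\label{filter}
xG_t(x)=1-e^{-tx},\qquad te^{-tx}\le G_t(x)\le t .
\end{equation}
The next lemma contains everything we need to know about CG. It holds for
every realization of the data.

\begin{lemma}\label{compare}
If $t>0$ and $\|e^{-tA}b\|\le\Omega/2$, then
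\begin{equation*}
\|q_{m^*}(A)b-G_t(A)b\|\le7t\,\Omega .
\end{equation*}
\end{lemma}

\begin{proof}
Write $m=m^*$, $p=p_m$ and $q=q_m$. We first show that
\begin{equation}\label{qbound}
0\le q(x)\le4t\qquad\text{for }0<x\le\frac1{4t}.
\end{equation}
This is clear for $m=0$, so let $m\ge1$. The method did not stop at step
$m-1$, and hence
\begin{equation}\label{notyet}
\int|w|^2\,d\mu>\Omega^2\qquad\text{whenever }\deg w\le m-1\text{ and }w(0)=1 .
\end{equation}
(For complex $w$, pass to the real part.) In particular, $p$ has degree
exactly $m$. Let $\theta\in\mathbb C$ be a root of $p$ and put
$w(x)=p(x)/(1-x/\theta)$. Applying \eqref{orth} to $\bar w$ gives
\begin{equation}\label{root}
\int x\Big(1-\frac x\theta\Big)|w(x)|^2\,d\mu(x)=0 .
\end{equation}
By \eqref{notyet}, $|w|^2d\mu$ is a nonzero measure on $(0,\infty)$, so
\eqref{root} forces $\theta$ to be real and positive. We may thus list the
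roots as $0<\theta_1\le\dots\le\theta_m$ and write
\begin{equation*}
p(x)=\prod_{j=1}^m(1-y_j),\qquad y_j=\frac{x}{\theta_j},\qquad
\rho=\sum_{j=1}^m\frac1{\theta_j}=|p'(0)| .
\end{equation*}

Now take $\theta=\theta_1$ and add $4/(3\theta_1)$ times \eqref{root} to
\eqref{notyet}. Because $1+\frac43y(1-y)=(1+2y)(1-\frac23y)$, we obtain
\begin{equation*}
\Omega^2<\int(1+2y_1)\Big(1-\frac23y_1\Big)\prod_{j=2}^m(1-y_j)^2\,d\mu(x).
\end{equation*}
Where $y_1>\frac32$, the integrand is at most zero. Elsewhere $1+2y_1\le4$ and
all $y_j$ lie in $[0,\frac32]$. On that interval, both $1-\frac23y$ and
$(1-y)^2$ lie between $0$ and $1-\frac y2\le e^{-y/2}$. So the integrand never
exceeds $4e^{-\rho x/2}$, which yields
\begin{equation}\label{key}
\Omega<2\,\|e^{-\rho A/4}b\| .
\end{equation}
Since $\|e^{-uA}b\|$ is nonincreasing in $u$, the hypothesis and \eqref{key}
give $\rho<4t$. For $0<x\le1/(4t)$, all $y_j$ then lie in $[0,1]$, so
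$1-\rho x\le p(x)\le1$. As $q(x)=(1-p(x))/x$, this proves \eqref{qbound}.

It follows that
\begin{equation*}
|q(x)-G_t(x)|\le4t\,|p(x)|+6t\,e^{-tx}\qquad\text{for all }x>0 .
\end{equation*}
Indeed, for $x\le1/(4t)$ both $q(x)$ and $G_t(x)$ belong to $[0,4t]$, while
$6e^{-tx}\ge4$. For $x>1/(4t)$, use $q(x)-G_t(x)=(e^{-tx}-p(x))/x$. Taking
norms in $L^2(\mu)$, we conclude that
\begin{equation*}
\|q(A)b-G_t(A)b\|\le4t\,\|p(A)b\|+6t\,\|e^{-tA}b\|\le7t\,\Omega .\qedhere
\end{equation*}
\end{proof}

Several ingredients of this proof are known. The relation \eqref{root} at the
smallest root is Nemirovskii's device \cite{Nem} for bounding the residual at
step $m$. The positivity of the roots, the bound $q\le|p'(0)|$ near zero and
the splitting of the spectrum are classical \cite{Hanke}. Hucker and Rei\ss{}
bound the residual polynomial by an exponential, and
\cite[Proposition 4.6 and Lemma 4.7]{HR} give
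$\|p_m(A)b\|\le\|e^{-\rho A/2}b\|$ in our notation. What we add is the
derivation of \eqref{key}, which gives a bound of this form, with the same
$\rho$, for the residual at step $m-1$.

\section{The Main Result}\label{main}
\noindent
We work under the three assumptions of \cite{GSS}.\vspace{1mm}

\noindent\textbf{Assumption 1.} (\textit{Source Condition})
$\beta^*=T^{1/2}\Lambda^\alpha g$ for some $\alpha>0$ and
$g\in L^2(S)$.\vspace{1mm}

\noindent\textbf{Assumption 2.} (\textit{Decay Condition})
There are $s\in(0,1)$ and $B_0,B>0$ such that the positive eigenvalues
$\xi_1\ge\xi_2\ge\cdots$ of $\Lambda$ satisfy
$B_0\,i^{-1/s}\le\xi_i\le B\,i^{-1/s}$.\vspace{1mm}

\noindent\textbf{Assumption 3.} (\textit{Fourth Moment Condition})
There is $c_0>0$ such that
$\E\langle X,h\rangle^4\le c_0\big(\E\langle X,h\rangle^2\big)^2$ for all
$h\in L^2(S)$.\vspace{1mm}

Only the upper bound in Assumption 2 will be used. To make the result
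explicit, we set
\begin{equation*}
f=\Lambda^\alpha g,\qquad M=\big(c_0\,\E\|Z\|^4\big)^{1/2},\qquad
K=\alpha^\alpha\|g\|+\frac{\sqrt M}2\,\|f\|+\sigma\sqrt{\frac{B^s}{1-s}} .
\end{equation*}
The constants $M$ and $K$ do not depend on $n$, and they are finite when
$\E\|X\|^4<\infty$.

\begin{theorem}\label{thm}
Let Assumptions 1--3 hold and let $\E\|X\|^4<\infty$. Fix $\tau>0$ and
$\delta\in(0,1)$, and define $m^*$ by \eqref{stop} with
\begin{equation*}
\Omega=(2+\tau)\,n^{-\frac{\alpha+1}{1+s+2\alpha}} .
\end{equation*}
Then for every $n\ge1$, with probability at least $1-\delta$,
\begin{equation*}
\|\hat\beta_{m^*}-\beta^*\|_{L^2}\le
(15+7\tau)\,L\,\|T\|_{op}^{1/2}\;n^{-\frac{\alpha}{1+s+2\alpha}},
\end{equation*}
where $L=\max\{1,(K^2/\delta)^{1/(1-s)}\}$.
\end{theorem}

\begin{proof}
Put $r_n=n^{-\alpha/(1+s+2\alpha)}$ and $t=L\,n^{1/(1+s+2\alpha)}\ge1$, so
that
\begin{equation}\label{scales}
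t^{-\alpha}\le r_n,\qquad
\frac tn\le\frac{t^{1+s}}n=L^{1+s}r_n^2,\qquad
t\,\Omega=(2+\tau)Lr_n .
\end{equation}
Since $\beta^*=T^{1/2}f$, we have $Y_i=\langle Z_i,f\rangle+\epsilon_i$. Hence
$b=Af+\zeta$ with $\zeta=\frac1n\sum_{i=1}^n\epsilon_iZ_i$. The error and the
rescaled residual of gradient flow are
\begin{equation*}
G_t(A)b-f=-e^{-tA}f+G_t(A)\zeta,\qquad
te^{-tA}b=tAe^{-tA}f+te^{-tA}\zeta .
\end{equation*}
By \eqref{filter} and the inequality $\max\{1,u\}e^{-u}\le e^{-u/2}$ for
$u\ge0$, each of these two vectors has norm at most
\begin{equation*}
\eta=\|e^{-tA/2}f\|+\|G_t(A)\zeta\| .
\end{equation*}
Lemmas \ref{bias} and \ref{variance} estimate the two terms of $\eta$. With
\eqref{scales} and Minkowski's inequality, they give
$\E\eta^2\le K^2L^{1+s}r_n^2$. By Markov's inequality,
\begin{equation*}
\mathbb P(\eta>Lr_n)\le K^2L^{s-1}\le\delta .
\end{equation*}
On the event $\eta\le Lr_n$ we have $\|e^{-tA}b\|\le Lr_n/t\le\Omega/2$. So
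Lemma \ref{compare} applies and
\begin{equation*}
\|q_{m^*}(A)b-f\|\le7t\,\Omega+\eta\le(15+7\tau)Lr_n .
\end{equation*}
Finally, $J\hat\beta_{m^*}-\beta^*=T^{1/2}\big(q_{m^*}(A)b-f\big)$ by
\eqref{transfer}, which completes the proof.
\end{proof}

Theorem \ref{thm} is \cite[Theorem 3.1]{GSS} with an explicit constant and
without the requirement that $n$ be large. The statement in \cite{GSS} also
mentions a parameter $\lambda$ of order $n^{-1/(1+s+2\alpha)}$. That parameter
enters neither the estimator nor the conclusion, and its role in the analysis
is played here by $1/t$.

The factor $2+\tau$ in the threshold may be replaced by any $\omega>0$. One
takes $L=\max\{1,(4K^2/(\omega^2\delta))^{1/(1-s)}\}$ and works on the event
$\eta\le\omega Lr_n/2$. The same proof then gives the bound with $15\omega/2$
in place of $15+7\tau$.

\section{Supplementary Results}\label{supp}
\noindent
It remains to bound the bias and the variance of gradient flow. We keep the
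hypotheses and notation of Section \ref{main}, except that $t>0$ is now
arbitrary. Both computations are of a standard kind. For the comparison of
empirical and population gradient iterations, see \cite{YRC}; for rates of
linear spectral methods in the FLR model, see \cite{GSS2}.

In the first lemma, Duhamel's formula lets $A-\Lambda$ act on deterministic
vectors only. This takes the place of the operator concentration bounds, the
Cordes inequality and the Lipschitz estimate for operator powers used in
\cite{GSS}, and it makes no distinction between $\alpha\le1$ and $\alpha>1$.

\begin{lemma}\label{bias}
For all $t>0$,
\begin{equation*}
\big(\E\|e^{-tA/2}f\|^2\big)^{1/2}\le
\Big(\frac\alpha t\Big)^\alpha\|g\|+\frac{\|f\|}2\sqrt{\frac{Mt}n}.
\end{equation*}
\end{lemma}

\begin{proof}
For a fixed $h\in L^2(S)$, the vector $Ah$ is an average of $n$ independent
copies of $\langle Z,h\rangle Z$, which has mean $\Lambda h$. The
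Cauchy--Schwarz inequality and Assumption 3, applied to $T^{1/2}h$, give
\begin{equation}\label{vector}
\E\|(A-\Lambda)h\|^2\le\frac1n\,\E\big[\|Z\|^2\langle Z,h\rangle^2\big]
\le\frac Mn\,\langle\Lambda h,h\rangle .
\end{equation}
Integrating the derivative of $u\mapsto e^{-(t/2-u)A}e^{-u\Lambda}f$ yields
Duhamel's formula
\begin{equation*}
e^{-t\Lambda/2}f-e^{-tA/2}f
=\int_0^{t/2}e^{-(t/2-u)A}(A-\Lambda)e^{-u\Lambda}f\,du .
\end{equation*}
The operator $e^{-(t/2-u)A}$ is a contraction. By the Cauchy--Schwarz
inequality in $u$ and \eqref{vector},
\begin{equation*}
\E\|e^{-t\Lambda/2}f-e^{-tA/2}f\|^2
\le\frac t2\cdot\frac Mn\int_0^{t/2}\langle\Lambda e^{-2u\Lambda}f,f\rangle\,du
\le\frac{Mt}{4n}\,\|f\|^2,
\end{equation*}
because the last integral equals $\frac12\langle(I-e^{-t\Lambda})f,f\rangle$.
Moreover,
\begin{equation*}
\|e^{-t\Lambda/2}f\|\le\|g\|\sup_{x\ge0}x^\alpha e^{-tx/2}
=\Big(\frac{2\alpha}{et}\Big)^\alpha\|g\|
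\le\Big(\frac\alpha t\Big)^\alpha\|g\| .
\end{equation*}
Minkowski's inequality combines the two bounds.
\end{proof}

\begin{lemma}\label{variance}
For all $t>0$,
\begin{equation*}
\E\|G_t(A)\zeta\|^2\le\frac{\sigma^2B^s}{1-s}\cdot\frac{t^{1+s}}n .
\end{equation*}
\end{lemma}

\begin{proof}
The $\epsilon_i$ are centered, mutually independent and independent of
$X_1,\dots,X_n$. Conditioning on $X_1,\dots,X_n$, we find
\begin{equation*}
\E\|G_t(A)\zeta\|^2=\frac{\sigma^2}{n^2}\sum_{i=1}^n\E\|G_t(A)Z_i\|^2
=\frac{\sigma^2}n\,\E\operatorname{trace}\big(AG_t(A)^2\big).
\end{equation*}
By \eqref{filter}, $0\le xG_t(x)^2\le\min\{t,t^2x\}$ for $x\ge0$. Since
$\E A=\Lambda$, every fixed unit vector $h$ therefore satisfies
\begin{equation*}
\E\langle AG_t(A)^2h,h\rangle\le t\min\{1,\,t\langle\Lambda h,h\rangle\}.
\end{equation*}
We sum this over an orthonormal basis of eigenvectors of $\Lambda$. Vectors in
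the null space of $\Lambda$ contribute nothing, so Assumption 2 gives
\begin{align*}
\E\operatorname{trace}\big(AG_t(A)^2\big)
&\le t\sum_{i\ge1}\min\{1,Bt\,i^{-1/s}\}\\
&\le t\int_0^\infty\min\{1,Bt\,y^{-1/s}\}\,dy
=\frac{t\,(Bt)^s}{1-s}.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCT}
\textsc{Babii, A., Carrasco, M., and Tsafack, I.}
Functional partial least-squares: Optimal rates and adaptation.
arXiv:2402.11134 (2024).

\bibitem{BK}
\textsc{Blanchard, G., and Kr\"amer, N.}
Convergence rates of kernel conjugate gradient for random design regression.
\emph{Anal. Appl. 14} (2016), 763--794.

\bibitem{CY}
\textsc{Cai, T.~T., and Yuan, M.}
Minimax and adaptive prediction for functional linear regression.
\emph{J. Amer. Statist. Assoc. 107} (2012), 1201--1216.

\bibitem{GSS}
\textsc{Gupta, N., Sivananthan, S., and Sriperumbudur, B.~K.}
Convergence analysis of kernel conjugate gradient for functional linear
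regression. arXiv:2310.02607 (2023).

\bibitem{GSS2}
\textsc{Gupta, N., Sivananthan, S., and Sriperumbudur, B.~K.}
Optimal rates for functional linear regression with general regularization.
arXiv:2406.10005 (2024).

\bibitem{Hanke}
\textsc{Hanke, M.}
\emph{Conjugate Gradient Type Methods for Ill-Posed Problems}.
Pitman Research Notes in Mathematics 327, Longman, 1995.

\bibitem{HR}
\textsc{Hucker, L., and Rei\ss, M.}
Early stopping for conjugate gradients in statistical inverse problems.
arXiv:2406.15001 (2024).

\bibitem{HRS}
\textsc{Hucker, L., Rei\ss, M., and Stark, T.}
Comparing regularisation paths of (conjugate) gradient estimators in ridge
regression. arXiv:2503.05542 (2025).

\bibitem{Kin}
\textsc{Kindermann, S.}
Regularization of linear inverse problems by rational Krylov methods.
arXiv:2601.10389 (2026).

\bibitem{LC}
\textsc{Lin, J., and Cevher, V.}
Kernel conjugate gradient methods with random projections.
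arXiv:1811.01760 (2018).

\bibitem{Nem}
\textsc{Nemirovskii, A.~S.}
Regularizing properties of the conjugate gradient method for ill-posed
problems. \emph{Zh. Vychisl. Mat. Mat. Fiz. 26}, 3 (1986), 332--347.
English translation in \emph{USSR Comput. Math. Math. Phys. 26}, 2 (1986),
7--16.

\bibitem{RD}
\textsc{Ramsay, J.~O., and Dalzell, C.~J.}
Some tools for functional data analysis.
\emph{J. Roy. Statist. Soc. Ser. B 53} (1991), 539--572.

\bibitem{YRC}
\textsc{Yao, Y., Rosasco, L., and Caponnetto, A.}
On early stopping in gradient descent learning.
\emph{Constr. Approx. 26} (2007), 289--315.

\bibitem{YC}
\textsc{Yuan, M., and Cai, T.~T.}
A reproducing kernel Hilbert space approach to functional linear regression.
\emph{Ann. Statist. 38} (2010), 3412--3444.

\end{thebibliography}
\end{document}
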